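# Exact Worst-Case Performance of First-Order Methods in Non-Euclidean Norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Taylor, Hendrickx and Glineur showed that the worst case of a fixed-step first-order method on composite convex problems is the value of a semidefinite program. They deduced the tight bound $R^2/(4\sum_k\alpha_k)$ for the proximal point algorithm. Both results require a Euclidean norm, and we remove this requirement.

For every $\kappa\in[1,\infty]$, the worst case over all norms within a factor $\kappa$ of a Euclidean norm is the value of an explicit convex program. For $\kappa=1$ this is their program. For $\kappa=\infty$ it is a second-order cone program, which under an independence condition is also exact for the single norm $\ell_\infty$ or $\ell_1$.

For the proximal point algorithm, we find the exact worst case over all norms, for all step sizes and any number of iterations. We also prove a guarantee adapted to each norm, which contains the Euclidean bound. In $\ell_p$, with $p=1$ or $2\le p\le\infty$, it is the best possible bound in terms of the initial distance, the initial objective gap and the sum of the step sizes.

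## 1. Introduction

We study the composite problem

$$\min_{x\in\mathbb E}\ F(x)=\sum_{k=1}^K F^{(k)}(x),\tag{CM}$$

in which $\mathbb E$ is a finite-dimensional real normed space and each $F^{(k)}$ lies in a class $\mathcal F_k(\mathbb E)$ of closed proper convex functions. The norm measures the data of the problem, and it also defines the steps of the method. With the $\ell_\infty$, $\ell_1$ or spectral norm, a gradient step becomes a sign step, a greedy coordinate step or an orthogonalized step.

For Euclidean norms, the main result of Taylor, Hendrickx and Glineur [1, Proposition 2.6] expresses the exact worst case of a fixed-step method on (CM) as a semidefinite program (SDP). Their principal analytical application [1, Theorem 4.1] is the tight bound

$$F(x_N)-F_*\le\frac{R^2}{4\sum_{k=1}^N\alpha_k}\qquad\text{when }\|x_0-x_*\|\le R\tag{1.1}$$

for the proximal point algorithm (PPA). Both results rest on Gram matrices. In dimension at least three, (1.1) fails for every non-Euclidean norm (Proposition 4.4). We give exact versions of both results for general norms.

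### 1.1. Notation

The dual space $\mathbb E^*$ carries the dual norm $\|\cdot\|_*$. The duality map is

$$J(v)=\partial\big(\tfrac12\|\cdot\|^2\big)(v)=\{v^*\in\mathbb E^*:\ \langle v^*,v\rangle=\|v\|^2=\|v^*\|_*^2\}.$$

We call $(v,v^*)$ a *dual pair* if $v^*\in J(v)$. By the Hahn–Banach theorem, every vector of $\mathbb E$ or $\mathbb E^*$ belongs to a dual pair.

For $1\le\kappa<\infty$, let $\mathcal N_\kappa$ be the class of spaces that admit a Euclidean norm with $\|x\|_{\rm e}\le\|x\|\le\kappa\|x\|_{\rm e}$ for all $x$. Thus $\mathcal N_1$ consists of the Euclidean spaces. The class $\mathcal N_\infty$ contains all finite-dimensional normed spaces. Coordinate vectors are written $e_i$, $x_*$ is a minimizer of $F$, and $F_*=F(x_*)$.

### 1.2. Performance estimation problems

A run of $N$ steps is described by points $x_i$, values $f_i^{(k)}=F^{(k)}(x_i)$ and subgradients $g_i^{(k)}\in\partial F^{(k)}(x_i)$, for $i\in\{0,\dots,N,*\}$. Unused values and subgradients may be omitted. A family of triples $(x_i,g_i,f_i)$ is *$\mathcal F$-interpolable* if it arises in this way from a function of the class $\mathcal F$.

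Given a method, an initial condition and a performance criterion $\mathcal P$, we consider

$$\begin{aligned}w_\kappa(d)=\sup\ &\mathcal P\\ \text{subject to }&\mathbb E\in\mathcal N_\kappa,\quad \dim\mathbb E\le d,\\ &\{(x_i,g_i^{(k)},f_i^{(k)})\}_i\text{ is }\mathcal F_k(\mathbb E)\text{-interpolable for each }k,\\ &\textstyle\sum_kg_*^{(k)}=0,\\ &\text{the initial condition and the rules of the method hold.}\end{aligned}\tag{PEP}$$

The norm is one of the unknowns. When a step is not unique, the supremum covers every admissible choice. The problem treated in [1] is the case $\kappa=1$.

### 1.3. Prior work

Performance estimation is due to Drori and Teboulle [2]. It was made exact through convex interpolation in [3, 1]. The idea of treating the geometry as an unknown appears in the work of Dragomir, Taylor, d'Aspremont and Bolte [4], where the unknown is a Bregman kernel. He, Mo and Wang [5] recently studied non-Euclidean performance estimation for smooth projection-free optimization, by means of a sequence of relaxations. We know of no earlier exact convex formulation for non-Euclidean norms. Ours uses factorization through a Euclidean space, in the spirit of the SDP of Linial, London and Rabinovich [6] for the distortion of a finite metric.

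The bound (1.1) halves that of Güler [7]. The companion bound on the last subgradient was conjectured in [1] and proved by Gu and Yang [8]. A short proof of both is given in [9]. All these results are Euclidean.

In other norms the distance to a minimizer can increase, as Gruntkowska and Richtárik [10] observe for ball-constrained proximal steps. Richtárik and Qian [11] prove an $O(N^{-1/3})$ bound for a related gradient method in general norms. Controlling the distance by the length of the path, as we do in Section 4.1, goes back at least to DeVore and Temlyakov [12]. The skewness constant used in Section 4.2, and its value for $\ell_p$, are due to Fitzpatrick and Reznick [13].

### 1.4. Paper organization and main contributions

Section 2 identifies the convex cone that replaces the cone of Gram matrices. This gives our main result, Theorem 2.3, an exact convex formulation of (PEP) for every $\kappa$.

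Section 3 provides the function classes. It covers every convex class of [1], with smoothness understood as being a Moreau envelope. For non-Euclidean norms this differs from having a Lipschitz gradient, a property we do not represent exactly.

Section 4 treats PPA. Theorem 4.1 gives its exact worst case over all norms, and Theorem 4.2 extends (1.1) to each individual norm. The longest part of the proof, tightness in $\ell_p$, is in Appendix A.

## 2. Performance estimation framework for normed spaces

### 2.1. Pairing representations

The *pairing matrix* of dual pairs $(v_1,v_1^*),\dots,(v_m,v_m^*)$ has entries $M_{ij}=\langle v_i^*,v_j\rangle$. In a Euclidean space it is the Gram matrix of the $v_j$. In general it is not symmetric. Define

$$\mathcal K_\infty=\{M\in\mathbb R^{m\times m}:\ M_{ii}\ge0,\ \ M_{ij}^2\le M_{ii}M_{jj}\ \ \forall i,j\}$$

and, for finite $\kappa$,

$$\mathcal K_\kappa=\Big\{M\in\mathcal K_\infty:\ \exists\,U,V,\ \begin{pmatrix}U&M\\M^\top&V\end{pmatrix}\succeq0,\ \ U_{ii}\le\kappa^2M_{ii},\ \ V_{ii}\le M_{ii}\ \ \forall i\Big\}.$$

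The constraints defining $\mathcal K_\infty$ are rotated second-order cone constraints. Hence all these sets are convex cones.

**Theorem 2.1.** *Let $\kappa\in[1,\infty]$. A matrix $M$ is a pairing matrix in some space of $\mathcal N_\kappa$ of dimension at most $d$ if and only if $M\in\mathcal K_\kappa$ and $\operatorname{rank}M\le d$. The space and the pairs can then be chosen so that, for all $c\in\mathbb R^m$,*

$$\sum_jc_jv_j=0\iff Mc=0,\qquad\sum_ic_iv_i^*=0\iff M^\top c=0.\tag{2.1}$$

*For $\kappa=\infty$, this space can also be chosen isometric to a subspace of $\ell_\infty^m$.*

*Proof.* A pairing matrix has rank at most $\dim\mathbb E$, and $|M_{ij}|\le\|v_i^*\|_*\|v_j\|=\sqrt{M_{ii}M_{jj}}$. For finite $\kappa$, identify $\mathbb E^*$ with $\mathbb E$ through the inner product of $\|\cdot\|_{\rm e}$. Then $\|v_j\|_{\rm e}\le\|v_j\|$ and $\|v_i^*\|_{\rm e}\le\kappa\|v_i^*\|_*$. The Gram matrix of $v_1^*,\dots,v_m^*,v_1,\dots,v_m$ therefore shows that $M\in\mathcal K_\kappa$.

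Conversely, let $M\in\mathcal K_\kappa$. Take $\mathbb E=\operatorname{range}M$ and $v_j=Me_j$, and let $v_i^*$ be the $i$th coordinate functional on $\mathbb E$. Then $\langle v_i^*,v_j\rangle=M_{ij}$ and (2.1) holds. If $M_{ii}=0$, row $i$ and column $i$ of $M$ vanish. Hence

$$\|x\|_0=\max_{i:\,M_{ii}>0}\frac{|x_i|}{\sqrt{M_{ii}}}$$

is a norm on $\mathbb E$, and $\|v_j\|_0\le\sqrt{M_{jj}}$. For $\kappa=\infty$ we take $\|\cdot\|=\|\cdot\|_0$.

For finite $\kappa$, factor the block matrix to get $U=P^\top P$, $V=Q^\top Q$ and $M=P^\top Q$. The formula $\|x\|_{\rm e}=\min\{\|z\|_2:P^\top z=x\}$ defines a Euclidean norm on $\mathbb E$. It satisfies

$$\|v_j\|_{\rm e}\le\|Qe_j\|_2\le\sqrt{M_{jj}},\qquad |x_i|\le\|Pe_i\|_2\,\|x\|_{\rm e}\le\kappa\sqrt{M_{ii}}\,\|x\|_{\rm e}.$$

We take $\|x\|=\max\{\|x\|_{\rm e},\|x\|_0\}$, so that $\mathbb E\in\mathcal N_\kappa$.

In both cases $\|v_j\|$ and $\|v_j^*\|_*$ are at most $\sqrt{M_{jj}}$, while $\langle v_j^*,v_j\rangle=M_{jj}$. This forces $v_j^*\in J(v_j)$. ∎

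In particular, $\mathcal K_1$ is the cone of symmetric positive semidefinite matrices.

### 2.2. Tractable formulation

**Definition 2.2.** Consider constraints of three kinds:

- **(R1)** a fixed linear combination of primal vectors, or of dual vectors, is zero;
- **(R2)** a primal vector and a dual vector form a dual pair;
- **(R3)** a fixed non-strict affine inequality holds between real variables and pairings.

A condition on finitely many vectors and reals is *representable* if it is equivalent to the existence of finitely many auxiliary vectors and reals that satisfy, together with the original ones, a finite list of such constraints. The same list must serve for every space of $\mathcal N_\kappa$. A function class is representable if its interpolability condition is. A criterion $\mathcal P$ is representable if the condition $\varphi\le\mathcal P$ is.

The equation $\lambda=\|v\|^2$ is representable, because it says that $\lambda=\langle v^*,v\rangle$ for some $v^*\in J(v)$. The same holds for dual norms. Thus objective gaps, squared distances and squared subgradient norms can all serve as criteria or in initial conditions.

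**Theorem 2.3.** *Let $\kappa\in[1,\infty]$. Assume that the function classes, the method, the initial condition and the criterion are representable. Let $m$ be the total number of vectors involved, and let $\mathbf f$ collect the real variables. Then there is an explicit polyhedron $\Pi$ such that*

$$w_\kappa(d)=\sup\{\varphi:\ (\varphi,\mathbf f,M)\in\Pi,\ \ M\in\mathcal K_\kappa,\ \ \operatorname{rank}M\le d\}.\tag{2.2}$$

*For $d\ge m$ the rank constraint is void. Problem (2.2) is then an SDP, and it is a second-order cone program when $\kappa=\infty$.*

*Proof.* Number the vectors from $1$ to $m$, and complete each one to a dual pair $(v_i,v_i^*)$. Define $\Pi$ by translating the constraints as follows.

- A constraint (R1), such as $\sum_kg_*^{(k)}=0$, becomes $Mc=0$ or $M^\top c=0$.
- A constraint (R2) between $v_i^*$ and $v_j$ becomes $M_{ij}=M_{ii}=M_{jj}$.
- A constraint (R3) is already affine in $(\varphi,\mathbf f,M)$.

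By Theorem 2.1, every feasible point of (PEP) gives a feasible point of (2.2) with $\varphi=\mathcal P$.

Conversely, take a feasible point of (2.2) and realize $M$ as in Theorem 2.1. The constraints (R1) hold by (2.1). The constraints (R2) hold because $M_{ii}=\|v_i^*\|_*^2$ and $M_{jj}=\|v_j\|^2$. The constraints (R3) are unchanged. By Definition 2.2, we have a feasible point of (PEP) with $\mathcal P\ge\varphi$. ∎

For $\kappa=1$ the matrix $M$ is a Gram matrix, so every linear constraint on a Gram matrix is of kind (R3). We then recover the SDP of [1, Proposition 2.6]. As there, allowing convex inequalities in (R3) gives a convex program, with the same proof.

### 2.3. Representable methods and specific norms

A fixed-step method in a normed space is given by relations

$$\sum_{j\le i}\sum_{k}c_{ij}^{(k)}g_j^{(k)}\in J\Big(\sum_{j\le i}t_{ij}x_j\Big),\qquad i=1,\dots,N,\tag{2.3}$$

with fixed coefficients. These relations are representable. For Euclidean norms $J$ is linear, and (2.3) is the class of fixed-step linear methods of [1]. It includes the following steps.

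- The steepest subgradient step is $\alpha g_{i-1}\in J(x_{i-1}-x_i)$.
- The proximal or projected gradient step is $\alpha(g_{i-1}^{(1)}+g_i^{(2)})\in J(x_{i-1}-x_i)$.
- A linear minimization step has all $t_{ij}=0$, and an averaging or momentum step has all $c_{ij}^{(k)}=0$.

The program for $\kappa=\infty$ is often exact for a single norm. Let $W$ be the space of formal linear combinations of the dual vectors in the constraint list, modulo the relations (R1). Call the problem *dually free* if $W$ has a basis such that each dual vector occurring in a constraint (R2) is a multiple of a basis element. Define *primally free* in the same way.

**Corollary 2.4.** *Take $\kappa=\infty$ and $d\ge m$ in Theorem 2.3. If the problem is dually free, the value of (2.2) is the exact worst case in $\ell_\infty^d$, and also in $\mathbb R^{d\times d}$ with the spectral norm. If it is primally free, the same holds for $\ell_1^d$ and the nuclear norm.*

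*Proof.* The value of (2.2) is an upper bound for every norm. Realize a feasible $M$ in a subspace $\mathbb E$ of $\ell_\infty^d$. This defines a linear map $W\to\mathbb E^*$. Extend the image of each basis element to $\ell_\infty^d$ with the same norm, and extend the other dual vectors by linearity. All constraints (R1)–(R3) are preserved, so the same performance is reached in $\ell_\infty^d$.

Exchanging primal and dual vectors transposes $M$ and gives the claim for $\ell_1^d$. For the matrix norms, place all vectors on the diagonal. ∎

For example, take arbitrary closed proper convex components, the criterion $F(x_N)-F_*$ and the condition $\|x_0-x_*\|\le R$. The problem is then dually free whenever the nonzero left-hand sides of (2.3) are linearly independent as formal combinations.

## 3. Convex interpolation

The nonsmooth interpolation results of [1, Section 3] do not depend on the norm being Euclidean.

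**Proposition 3.1.** *In any normed space, a finite family $\{(x_i,g_i,f_i)\}$ is interpolable by a closed proper convex function if and only if $f_i\ge f_j+\langle g_j,x_i-x_j\rangle$ for all $i,j$. The following subclasses are characterized by adding the conditions shown.*

1. *Subgradients bounded by $C$ in radius, or in diameter: $\|g_i\|_*\le C$, or $\|g_i-g_j\|_*\le C$.*
2. *Domain bounded by $C$ in radius, or in diameter: $\|x_i\|\le C$, or $\|x_i-x_j\|\le C$.*
3. *Support functions, possibly also subject to item 1: $f_i=\langle g_i,x_i\rangle$.*
4. *Indicator functions, possibly also subject to item 2: $f_i=0$.*

*All these classes are representable.*

*Proof.* Necessity is immediate. The function $\max_j\{f_j+\langle g_j,\cdot-x_j\rangle\}$ interpolates the family, and its subgradients lie in $\operatorname{conv}\{g_j\}$. Under the condition of item 3 it is a support function. For item 2, add to it the indicator of $\operatorname{conv}\{x_j\}$. For item 4, use that indicator alone. In any norm, taking a convex hull increases neither the radius nor the diameter. ∎

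Write $(F\,\square\,H)(x)=\inf_z\{F(z)+H(x-z)\}$.

**Proposition 3.2.** *Let $\mathcal F$ be a representable class of closed proper convex functions, and let $\mu,L>0$. Then the classes $\{F+\frac\mu2\|\cdot\|^2:F\in\mathcal F\}$ and $\{F\,\square\,\frac L2\|\cdot\|^2:F\in\mathcal F\}$ are representable.*

*Proof.* By the sum rule, interpolability in the first class means that there are $x_i^*\in J(x_i)$ for which the triples

$$\big(x_i,\ g_i-\mu x_i^*,\ f_i-\tfrac\mu2\langle x_i^*,x_i\rangle\big)$$

are $\mathcal F$-interpolable.

For $H=\frac L2\|\cdot\|^2$, the infimum defining $F\,\square\,H$ is attained. Moreover, $g\in\partial F(z)\cap\partial H(x-z)$ if and only if $z$ attains it at $x$ and $g\in\partial(F\,\square\,H)(x)$. So interpolability in the second class means that there are $v_i$ with $g_i\in J(v_i)$ for which the triples

$$\big(x_i-v_i/L,\ g_i,\ f_i-\langle g_i,v_i\rangle/(2L)\big)$$

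are $\mathcal F$-interpolable. ∎

For Euclidean norms, these two operations produce all the smooth convex and strongly convex classes of [1]. For other norms, the second corresponds to the anisotropic smoothness studied in [14].

## 4. Algorithm analysis

Let $F$ be closed, proper and convex, with a minimizer $x_*$, and let $R>0$.

> **Proximal point algorithm (PPA).** Given $x_0$ and step sizes $\alpha_1,\dots,\alpha_N>0$, choose for $k=1,\dots,N$
> $$x_k\in\operatorname*{argmin}_x\ \Big\{\alpha_kF(x)+\tfrac12\|x-x_{k-1}\|^2\Big\}.$$

Equivalently, $\alpha_kg_k\in J(x_{k-1}-x_k)$ for some $g_k\in\partial F(x_k)$. Put $T_k=\alpha_1+\dots+\alpha_k$ and $T=T_N$.

In the proofs we take $x_*=0$ and $F_*=0$, and write $F_k=F(x_k)$ and $G_k=\|g_k\|_*$. Then $\|x_{k-1}-x_k\|=\alpha_kG_k$ and $\langle g_k,x_{k-1}-x_k\rangle=\alpha_kG_k^2$. Convexity gives

$$F_k+\alpha_kG_k^2\le F_{k-1},\qquad F_k\le\langle g_k,x_k\rangle,\qquad G_{k+1}\le G_k.\tag{4.1}$$

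The first two inequalities are those used in [1]. The third follows from $\langle g_k-g_{k+1},x_k-x_{k+1}\rangle\ge0$.

### 4.1. The proximal point algorithm over all norms

**Theorem 4.1.** *Let $0<\Delta\le\infty$. Assume $\|x_0-x_*\|\le R$ and $F(x_0)-F_*\le\Delta$. The worst case of $F(x_N)-F_*$ over all normed spaces is the maximum of $f_N$ subject to*

$$\begin{gathered}f_0\le\Delta,\qquad r_0=R,\qquad f_N\ge0,\qquad G_1\ge\dots\ge G_N\ge0,\\ f_k=f_{k-1}-\alpha_kG_k^2,\qquad r_k=r_{k-1}+\alpha_kG_k,\qquad f_{k-1}\le G_kr_{k-1}\qquad(1\le k\le N).\end{gathered}\tag{4.2}$$

*It is attained in $\ell_1^{N+1}$ and in $\ell_\infty^{N+1}$. If $\alpha_{k+1}\le\frac83\alpha_k$ for all $k$, it equals*

$$\frac{R^2}{\alpha_1}\ \max_{0\le\xi_1\le\min\{1,\ \alpha_1\Delta/R^2\}}\ \xi_1\prod_{k=1}^N(1-\xi_k),\qquad\text{where }\ \xi_{k+1}=\frac{\alpha_{k+1}}{\alpha_k}\,\frac{\xi_k(1-\xi_k)}{(1+\xi_k)^2}.\tag{4.3}$$

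*Proof.* *Lower bound.* Take a feasible point of (4.2). For $1\le i,j\le N$, let $\epsilon_{ji}=1$ if $i\ge j$, and $\epsilon_{ji}=-1$ otherwise. Index the coordinates by $0,\dots,N$, and choose the following vectors.

- In $\ell_\infty^{N+1}$: $\ x_0=R\sum_je_j$, $\ g_j=G_je_j$, $\ v_i=\alpha_iG_i\sum_j\epsilon_{ji}e_j$.
- In $\ell_1^{N+1}$: $\ x_0=Re_0$, $\ g_j=G_j(e_0+\sum_i\epsilon_{ji}e_i)$, $\ v_i=\alpha_iG_ie_i$.

In both cases $\alpha_jg_j\in J(v_j)$, $\langle g_j,x_0\rangle=G_jR$ and $\langle g_j,v_i\rangle=\epsilon_{ji}G_j\alpha_iG_i$. Set $x_k=x_{k-1}-v_k$. Then

$$\begin{aligned}\langle g_j,x_k-x_j\rangle&=-G_j\textstyle\sum_{j<i\le k}\alpha_iG_i\le f_k-f_j&&(k>j),\\ \langle g_j,x_k-x_j\rangle&\le\alpha_jG_j^2\le f_k-f_j&&(0\le k<j),\\ f_j-\langle g_j,x_j\rangle&=f_{j-1}-G_jr_{j-1}\le0.\end{aligned}$$

Hence the function $F(x)=\max\{0,\ \max_j[f_j+\langle g_j,x-x_j\rangle]\}$ satisfies $F(0)=0$ and $F(x_0)\le f_0$. For $k\ge1$ it satisfies $F(x_k)=f_k$ and $g_k\in\partial F(x_k)$. This is a run of PPA with final gap $f_N$.

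*Upper bound.* Given a run, put $f_N=F_N$ and $r_0=R$, and define the other $f_k$ and $r_k$ by the equations in (4.2). Then $f_k\le F_k$ by (4.1), and $\|x_k\|\le r_k$ by the triangle inequality. Therefore

$$f_{k-1}\le F_k+\alpha_kG_k^2\le\langle g_k,x_{k-1}\rangle\le G_kr_{k-1},$$

and the point is feasible. The feasible set is compact, because its constraints imply $\alpha_kG_k\le r_{k-1}$.

*Formula (4.3).* Drop the ordering of the $G_k$, keep $G_k\ge0$, and take a maximizer. It has $f_N>0$, since a small $f_0>0$ with $G_k=f_{k-1}/r_{k-1}$ is feasible. Put $\xi_j=\alpha_jf_{j-1}/r_{j-1}^2$. With $\zeta=\alpha_jG_j/r_{j-1}$,

$$\frac{\alpha_jf_j}{r_j^2}\le\frac{\zeta(1-\zeta)}{(1+\zeta)^2}\le\frac18 .$$

Hence $\xi_j\le\frac13$ for $j\ge2$.

Suppose that $f_{k-1}<G_kr_{k-1}$ for some $k$, and take the last such $k$. For $j>k$ we have

$$f_j=(1-\xi_j)f_{j-1},\qquad r_j=(1+\xi_j)r_{j-1}.\tag{4.4}$$

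For $j\ge k$, regard $f_N$ as a function of $(f_j,r_j)$ through (4.4), and let $\theta_j=\partial\log f_N/\partial\log f_j$. By homogeneity, $\partial\log f_N/\partial\log r_j=2(1-\theta_j)$. We have $\theta_N=1$, and the chain rule gives

$$\theta_{j-1}=\theta_j\,\frac{1-2\xi_j}{1-\xi_j}+(1-\theta_j)\,\frac{2\xi_j}{1+\xi_j}.$$

Since $\xi_j\le\frac13$, the right-hand side lies in $[\frac12,1]$ both for $\theta_j=\frac12$ and for $\theta_j=1$. By induction, $\theta_k\in[\frac12,1]$. As $G_kr_k>f_k$,

$$\frac{\partial\log f_N}{\partial G_k}=2\alpha_k\Big(\frac{1-\theta_k}{r_k}-\frac{\theta_kG_k}{f_k}\Big)<0.$$

Decreasing $G_k$ slightly, and continuing by (4.4), contradicts optimality.

Thus $G_k=f_{k-1}/r_{k-1}$ for all $k$. This sequence is nonincreasing, so the dropped constraints hold, and (4.4) gives the expression in (4.3). Conversely, each $\xi_1$ allowed in (4.3) defines a feasible point through (4.4). ∎

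For example, take two equal steps $\alpha$ and $\Delta=\infty$. The choice $\xi_1=\frac12$ gives $2R^2/(9\alpha)$, against the Euclidean worst case $R^2/(8\alpha)$.

### 4.2. The proximal point algorithm in a given norm

Let $\mathcal A\subseteq[-1,1]^2$ be the set of all

$$(a,b)=\big(\langle u^*,w\rangle,\ \langle w^*,u\rangle\big),$$

where $(u,u^*)$ and $(w,w^*)$ are dual pairs of unit vectors. For $\chi\ge0$, define

$$h(\chi)=\chi+\sup_{(a,b)\in\mathcal A}\max\{0,\ b^2-2\chi ab\},\qquad\Theta(\chi)=\exp\Big(-\int_0^\chi\frac{d\zeta}{h(\zeta)}\Big).$$

The function $h$ is convex and Lipschitz, and $\max\{\chi,1-\chi\}\le h(\chi)\le1+3\chi$.

For Euclidean norms $a=b$, so $h$ equals the lower bound. In $\ell_1^d$ and $\ell_\infty^d$ with $d\ge2$, we have $(-1,1)\in\mathcal A$, so $h$ equals the upper bound. Writing $\Theta_p$ for the function associated with $\ell_p^d$, $d\ge2$, we get

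$$\Theta_2(\chi)=\begin{cases}1-\chi,&\chi\le\frac12,\\ 1/(4\chi),&\chi\ge\frac12,\end{cases}\qquad\quad\Theta_1(\chi)=\Theta_\infty(\chi)=(1+3\chi)^{-1/3}.$$

For $2<p<\infty$, the function $\Theta_p$ is given by (A.4).

**Theorem 4.2.**

*(i) In any normed space, assume $\|x_0-x_*\|\le R$, and let $0<\Delta<\infty$ satisfy $\Delta\ge\min\{F(x_0)-F_*,\ R^2/\alpha_1\}$. Then every run of PPA satisfies*

$$F(x_N)-F_*\le\Delta\,\Theta\Big(\frac{T\Delta}{R^2}\Big),\qquad\|g_N\|_*^2\le\frac{2\Delta}{T}\,\Theta\Big(\frac{T\Delta}{2R^2}\Big).$$

*(ii) Let $p=1$ or $2\le p\le\infty$, and fix $R$, $\Delta$ and $T$. Consider the worst case of $F(x_N)-F_*$ in $\ell_p^{N+1}$ under $\|x_0-x_*\|\le R$ and $F(x_0)-F_*\le\Delta$, for step sizes with sum $T$. As $\max_k\alpha_k\to0$, it tends to $\Delta\,\Theta_p(T\Delta/R^2)$. Hence no smaller function of $(R,\Delta,T)$ is a valid bound in all dimensions.*

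*Proof.* *Tightness.* For $p=2$, the function $F=\min\{\Delta/R,\ R/(2T)\}\,\|\cdot\|$ attains the bound for all step sizes, starting from $\|x_0\|=R$.

For $p\in\{1,\infty\}$, take $f_0=\Delta$ and $G_k=f_{k-1}/r_{k-1}$ in (4.2). This is Euler's method for $\dot f=-f^2/r^2$, $\dot r=f/r$, whose solution has $f(T)=\Delta(1+3T\Delta/R^2)^{-1/3}$. For small steps the point is feasible, and Theorem 4.1 applies.

The case $2<p<\infty$ is proved in Appendix A.

*Upper bound.* For $t\in(T_{k-1},T_k]$, put

$$x(t)=x_k+\frac{T_k-t}{\alpha_k}(x_{k-1}-x_k),\qquad r(t)=\|x(t)\|,\qquad f(t)=F_k+(T_k-t)G_k^2 .$$

By (4.1), $f$ is nonincreasing and $0\le f(t)\le\langle g_k,x(t)\rangle$. Also $f(0^+)\le F_0$. The inequalities $\alpha_1G_1^2\le f(0^+)\le G_1R$ give $f(0^+)\le R^2/\alpha_1$. Thus $f(0^+)\le\Delta$.

We claim that

$$f(S)\le\Delta\,\Theta(S\Delta/R^2)\qquad(0<S\le T).\tag{4.5}$$

This proves (i), since $F_N=f(T)$ and $G_N^2\,T/2\le f(T/2)$.

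To prove (4.5), assume $f(S)>0$. Then $f$, $r$ and the relevant $G_k$ are bounded away from zero on $(0,S]$. Define

$$\chi(t)=\frac{(S-t)f(t)}{r(t)^2},\qquad\Phi(t)=f(t)\,\Theta(\chi(t)).$$

These functions are Lipschitz on each interval between consecutive $T_k$. Take a point of $(T_{k-1},T_k)$ at which $r$ is differentiable. Let

$$u=\frac{x(t)}{r(t)},\qquad u^*\in J(u),\qquad w=\frac{x_{k-1}-x_k}{\alpha_kG_k},\qquad w^*=\frac{g_k}{G_k},$$

and let $(a,b)\in\mathcal A$ be the corresponding pair. Then $\dot r=-G_ka$ and $\dot f=-G_k^2$. The number $\beta=f/(G_kr)$ lies in $(0,b]$. Differentiating $\chi$ gives

$$\dot\chi=-\frac{G_k^2}{f}\big(\chi+\beta^2-2\chi a\beta\big)\ge-\frac{G_k^2}{f}\,h(\chi).$$

The inequality holds because $\beta^2-2\chi a\beta$ is convex in $\beta$, so it is largest at $0$ or at $b$. Consequently,

$$\frac{d}{dt}\log\Phi=-\frac{G_k^2}{f}-\frac{\dot\chi}{h(\chi)}\le0 .$$

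Since $0\le\chi/h(\chi)\le1$, the expression $f\,\Theta((S-t)f/r^2)$ is nondecreasing in $f$ and in $r$. So the downward jumps of $f$ do not increase $\Phi$, and

$$f(S)=\Phi(S)\le\Phi(0^+)\le\Delta\,\Theta(S\Delta/R^2).\qquad∎$$

The theorem yields a closed-form bound in terms of the *skewness* $s=\sup_{\mathcal A}|a-b|\in[0,2]$ of the norm [13].

**Corollary 4.3.** *If $\|x_0-x_*\|\le R$, then*

$$F(x_N)-F_*\le\Gamma\,\frac{R^2}{4T},\qquad\|g_N\|_*^2\le\Gamma\,\frac{R^2}{T^2},\qquad\text{where }\ \Gamma=(1+4s)\Big(\frac T{\alpha_1}\Big)^{s^2/(2+s^2)}.$$

For Euclidean norms $\Gamma=1$. These are then (1.1) and the bound of Gu and Yang [8].

*Proof.* Let $\gamma=2/(2+s^2)$. By Theorem 4.2 with $\Delta=R^2/\alpha_1$, it suffices to show that $\Theta(\chi)\le\frac{1+4s}4\chi^{-\gamma}$ for $\chi\ge\frac12$. We use twice that $2^\zeta\le1+\zeta$ on $[0,1]$.

For $\chi\le\frac12$, the identity $b^2-2\chi ab=(1-2\chi)b^2+2\chi b(b-a)$ gives $h(\chi)\le(1+2s)(1-\chi)$. Hence

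$$\Theta(\tfrac12)\le2^{-1/(1+2s)}\le\frac{1+4s}{2(1+2s)}.$$

Since $-ab\le s^2/4$, the slope of $h$ is at most $1/\gamma$. So for $\chi\ge\frac12$ we have $h(\chi)\le\frac12+s+(\chi-\frac12)/\gamma$, and this majorant is at least $\chi/\gamma$. Integrating,

$$\frac{\Theta(\chi)}{\Theta(\frac12)}\le\gamma^\gamma\big(\tfrac12+s\big)^\gamma\chi^{-\gamma}\le\big(\tfrac12+s\big)\chi^{-\gamma}.$$

The last step is clear for $s\ge\frac12$. For $s\le\frac12$ it follows from $2^{1/\gamma-1}\le1/\gamma$, that is, $\gamma^\gamma\le2^{\gamma-1}$. ∎

Some correction to (1.1) is always needed.

**Proposition 4.4.** *If $\dim\mathbb E\ge3$ and the norm is not Euclidean, some run of PPA with $N=2$ violates (1.1).*

*Proof.* Call $w$ orthogonal to $u$ if $\|w+\lambda u\|\ge\|w\|$ for all $\lambda$. In dimension at least three, this relation is symmetric only for Euclidean norms [15]. So there are unit vectors $u,w$ and $\eta>0$ such that $w$ is orthogonal to $u$ and $\|u+\eta w\|<1$. The Hahn–Banach theorem gives $w^*\in J(w)$ with $\langle w^*,u\rangle=0$.

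Take $x_0=u+\eta w$ and $x_1=u+\varepsilon w$, with $\varepsilon\in(0,\eta)$ so small that $\|x_1\|>\|x_0\|$. Let $F(\lambda x_1)=\lambda\|x_1\|^2/2$ for $\lambda\in[0,1]$, and let $F=\infty$ elsewhere. For small $\alpha_1$, the vector $g_1=(\eta-\varepsilon)w^*/\alpha_1$ satisfies $\langle g_1,x_1\rangle\ge\|x_1\|^2/2$. Hence $g_1\in\partial F(x_1)$, and $x_1$ is a valid first iterate. With $\alpha_2=1$ we get $x_2=x_1/2$, so $F(x_2)=\|x_1\|^2/4>\|x_0\|^2/(4T)$. ∎

## 5. Conclusion

Exact performance estimation does not require an inner product. Replacing Gram matrices by pairing matrices keeps the problem convex and exact for every class $\mathcal N_\kappa$, and often for $\ell_1$ or $\ell_\infty$ alone. For PPA, the Euclidean constant $\frac14$ is one case of a formula that holds in every norm.

Three questions remain open. We have no exact representation of functions whose gradient is Lipschitz in a non-Euclidean norm, which is the setting of [5]. We do not know the exact worst case of PPA in $\ell_p$ for $1<p<2$. Finally, for $2<p<\infty$ our bound is attained in the limit of small steps, and the exact value for a prescribed list of steps is unknown.

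## Appendix A. Proof of tightness in Theorem 4.2 for $2<p<\infty$

Write $z^{\langle p-1\rangle}=|z|^{p-2}z$. Products and powers of vectors are taken coordinatewise, so that $J(v)=\|v\|^{2-p}v^{\langle p-1\rangle}$. We first compute $h$. We then build runs of PPA from the extremal pairs $(a,b)$, and finally let the steps tend to zero.

### A.1. The function $h$

Let $\sigma$ be the maximum of $(z^{p-1}-z)/(1+z^p)$ over $z>0$. It is attained at some $\tau>1$. (The skewness of $\ell_p$ is $2\sigma$ [13].) The quotient $(z^{\langle p-1\rangle}-z)/(1+|z|^p)$ is invariant under $z\mapsto-1/z$. Hence

$$z^{\langle p-1\rangle}-z\le\sigma(1+|z|^p)\qquad(z\in\mathbb R),\tag{A.1}$$

with equality at $z=\tau$ and $z=-1/\tau$. At these two points the derivatives of the two sides also agree, which gives $(p-1)z^{\langle p-1\rangle}-z=p\sigma|z|^p$.

Give $\tau$ and $-1/\tau$ the weights $1-\pi$ and $\pi$. Let $A$, $B$ and $y$ be the means of $z$, $z^{\langle p-1\rangle}$ and $|z|^p$. We use $y\in[\tau^{-p},\tau^p]$ as the parameter, so that $\pi$ decreases in $y$ and vanishes at $y=\tau^p$. With $c=\sigma/(p-2)$, averaging the two identities gives

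$$A=c(y-p+1),\quad B=c\big((p-1)y-1\big),\quad B-A=\sigma(1+y),\quad A+B=cp(y-1).\tag{A.2}$$

We have $c<1$, because $\sigma\le\tau^{-1}(1-\tau^{2-p})\le(p-2)\,\tau^{-1}\log\tau$.

Put $\Lambda=By^{2/p-1}$ and $D=(p-1)y^2+1$. For $1<y\le\tau^p$, let $X(y)=\Lambda/(A+B)$. Logarithmic differentiation gives

$$-\frac{X'}{X}=\frac{c\sigma D}{yB(A+B)}>0.\tag{A.3}$$

So $X$ decreases from $\infty$ to $\chi_*=1/(1+\tau^{p-2})$. Let $Y$ be its inverse, extended by $Y=\tau^p$ on $[0,\chi_*]$. The function $Y$ is locally Lipschitz.

**Lemma A.1.** *In $\ell_p^d$ with $d\ge2$, we have $h(\chi)=\chi+\frac By(\Lambda-2\chi A)$, evaluated at $y=Y(\chi)$.*

*Proof.* The unit vectors $u=((1-\pi)^{1/p},\pi^{1/p})$ and $w=y^{-1/p}(\tau u_1,-u_2/\tau)$ give the point

$$(a(y),b(y))=\big(Ay^{-1/p},\ By^{1/p-1}\big)\in\mathcal A.$$

Now take any $(a,b)\in\mathcal A$, arising from unit vectors $u,w$. Replacing $w$ by $-w$ if needed, assume $b\ge0$. By continuity, $b=b(y)$ for some $y\in[\frac1{p-1},\tau^p]$. Apply (A.1) to $z=y^{1/p}w_i/u_i$ and multiply by $|u_i|^p$; the resulting inequality also holds when $u_i=0$. Summing over $i$ gives

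$$y^{1-1/p}\,b-y^{1/p}a\le\sigma(1+y)=B-A,$$

that is, $a\ge a(y)$.

It therefore suffices to maximize $b(y)^2-2\chi a(y)b(y)=\frac By(\Lambda-2\chi A)$ over this interval. This function vanishes at the left endpoint, and its derivative is

$$\frac{2c(p-1)(y+1)}{p\,y^2}\,\big(\Lambda-\chi(A+B)\big).$$

The derivative is nonnegative for $y\le1$, and has the sign of $X(y)-\chi$ for $y>1$. So the maximum is at $Y(\chi)$. ∎

Thus $\Theta_p(\chi)=1-\chi$ on $[0,\chi_*]$. At $\chi=X(y)$ we have $h/\chi=1+B(B-A)/y$. Together with (A.3), this gives

$$\Theta_p(\chi)=(1-\chi_*)\exp\Big(-\int_{Y(\chi)}^{\tau^p}\frac{c\sigma D\,dy}{B(A+B)\big(y+B(B-A)\big)}\Big)\qquad(\chi\ge\chi_*).\tag{A.4}$$

The integrand is a rational function of $y$.

### A.2. A family of support functions

Let $1<y_1\le\dots\le y_N\le\tau^p$, with associated values $\pi_k,A_k,B_k,\Lambda_k$. Starting from $f_0=\Delta$ and $r_0=R$, define

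$$\eta_k=\frac{\alpha_kf_{k-1}}{\Lambda_kr_{k-1}^2},\qquad f_k=\Big(1-\frac{\eta_ky_k}{B_k}\Big)f_{k-1},\qquad r_k^p=\rho_k\,r_{k-1}^p,\tag{A.5}$$

where $\rho_k=(1-\pi_k)(1-\eta_k\tau)^p+\pi_k(1+\eta_k/\tau)^p$.

**Lemma A.2.** *Assume that $\eta_k<\min\{1/\tau,\ B_k/y_k\}$ for all $k$, and that*

$$\frac{B_k}{B_{k+1}}\cdot\frac{f_k}{f_{k-1}}\cdot\frac{(1+\eta_k/\tau)^{p-1}}{\rho_k}\le1\qquad\text{whenever }k<N\text{ and }\pi_{k+1}>0.\tag{A.6}$$

*Then there are a support function $F\ge0$ on $\ell_p^{N+1}$ and a run of PPA with $\|x_0\|=R$, $F(x_0)=\Delta$ and $F(x_N)=f_N$.*

*Proof.* Index the coordinates by $i=0,\dots,N$. Put $S_0=R^p$, $S_{N+1}=0$ and

$$S_k=\pi_kR^p\prod_{j<k}\frac{\rho_j}{(1+\eta_j/\tau)^p}\qquad(1\le k\le N).$$

This sequence is nonincreasing, so we may set $x_{0,i}=(S_i-S_{i+1})^{1/p}$. Let $z_k$ have entries $\tau$ for $i<k$ and $-1/\tau$ for $i\ge k$. Define

$$x_k=(1-\eta_kz_k)\,x_{k-1},\qquad g_k=\frac{f_{k-1}}{B_k\,r_{k-1}^p}\ z_k^{\langle p-1\rangle}\,x_{k-1}^{p-1}.$$

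The choice of $S_k$ gives $\sum_{i\ge k}x_{k-1,i}^p=\pi_kr_{k-1}^p$, and then $\|x_k\|=r_k$ by induction. It follows that $\|x_{k-1}-x_k\|=\eta_ky_k^{1/p}r_{k-1}$. Using (A.5), we obtain

$$\alpha_kg_k=J(x_{k-1}-x_k),\qquad\langle g_k,x_{k-1}\rangle=f_{k-1},\qquad\langle g_k,x_k\rangle=f_k.$$

Fix $1\le k<N$ and let $q=g_{k+1}-g_k$, so that $\langle q,x_k\rangle=0$. Its entries have the following signs.

- For $i>k$, either both $g_{k,i}$ and $g_{k+1,i}$ vanish, or both are negative and their ratio $g_{k+1,i}/g_{k,i}$ is the left-hand side of (A.6). Hence $q_i\ge0$.
- For $i=k$, we have $g_{k,i}\le0\le g_{k+1,i}$. Hence $q_i\ge0$.
- For $i<k$, the entry $q_i$ is a fixed multiple of $x_{k-1,i}^{p-1}$. The identity $\langle q,x_k\rangle=0$ then forces $q_i\le0$.

Each vector $1-\eta_jz_j$ is positive with nondecreasing entries. So $x_l=\psi\,x_k$, where the entries of $\psi$ are nondecreasing if $l\ge k$ and nonincreasing if $l\le k$. Therefore

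$$\langle q,x_l\rangle=\sum_iq_i\,x_{k,i}\,(\psi_i-\psi_k)$$

is nonnegative for $l\ge k$ and nonpositive for $l\le k$.

Thus $j\mapsto\langle g_j,x_l\rangle$ is largest at $j=\max\{l,1\}$, where it equals $f_l>0$. The function $F=\max\{0,\ \max_j\langle g_j,\cdot\rangle\}$ therefore satisfies $F(x_l)=f_l$ for all $l$, and $g_l\in\partial F(x_l)$ for $l\ge1$. ∎

### A.3. Passage to the limit

Consider the system

$$\dot f=-\nu\,\frac yB\,f,\qquad\dot r=-\nu Ar,\qquad\text{where }\ \nu=\frac f{\Lambda r^2},\quad y=Y(\chi),\quad\chi=\frac{(T-t)f}{r^2},$$

with $f(0)=\Delta$ and $r(0)=R$. By Lemma A.1, $\dot\chi=-\nu\frac yB\,h(\chi)$. Hence $f\,\Theta_p(\chi)$ is constant, and $y$ is nondecreasing from $y(0)>1$.

In particular, $f$ stays between $\Delta\,\Theta_p(\chi(0))$ and $\Delta$. Also $|\dot r/r|\le|\dot f/f|$, because $|AB|/y=|a(y)b(y)|\le1$. So the solution stays in a compact subset of $(0,\infty)^2$ and exists on $[0,T]$. It satisfies

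$$f(T)=\Delta\,\Theta_p(T\Delta/R^2).$$

As long as $y<\tau^p$, equation (A.3) gives $\dot y=\nu\,\omega(y)$, where

$$\omega=y(A+B)\,\frac{y+B(B-A)}{c\sigma D}.$$

By (A.2), $y+B(B-A)-c\sigma D=(1+\sigma^2)y-2c\sigma$. This is positive because $y>1>c$. Therefore

$$\omega>y(A+B)\qquad(1<y\le\tau^p).\tag{A.7}$$

Now let $\delta=\max_k\alpha_k$ and choose $y_k=y(T_{k-1})$. We have $\rho_k=1-p\eta_kA_k+O(\eta_k^2)$. So (A.5) is Euler's method for the system above, with the Lipschitz input $y(t)$, up to local errors $O(\alpha_k^2)$. Uniformly in $k$,

$$f_k=f(T_k)+O(\delta),\qquad r_k=r(T_k)+O(\delta),\qquad\eta_k=\alpha_k\,\nu(T_{k-1})\,(1+O(\delta)).$$

The first hypothesis of Lemma A.2 thus holds for small $\delta$.

It remains to check (A.6). If $\pi_{k+1}>0$, then $y<\tau^p$ on $[T_{k-1},T_k]$. Hence $B_{k+1}-B_k=(p-1)c\,\omega(y_k)\,\eta_k(1+O(\delta))$. The logarithm of the left-hand side of (A.6) therefore equals

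$$\frac{\eta_k}{B_k}\big(E(y_k)+O(\delta)\big),\qquad\text{where }\ E=\frac{(p-1)B}{\tau}+pAB-y-(p-1)c\,\omega .$$

By (A.2), $y-AB$ is a quadratic polynomial in $A$ with leading coefficient $-(p-1)$. It vanishes for $\pi=0$ and $\pi=1$, that is, for $A=\tau$ and $A=-1/\tau$. So $y-AB=(p-1)(\tau-A)(A+1/\tau)$, and

$$\frac E{p-1}=\Big(A+\frac1\tau\Big)(A+B-\tau)-c\,\omega .$$

Here $A+B>0$ and $0<A+1/\tau=c(y-\tau^{-p})<cy$. By (A.7),

$$\frac E{p-1}<c\,y(A+B)-c\,\omega<0 .$$

The function $E$ is continuous on the compact interval $[y(0),\tau^p]$, so (A.6) holds for all small $\delta$. Lemma A.2 then provides a run of PPA with

$$F(x_N)-F_*=f_N=\Delta\,\Theta_p(T\Delta/R^2)+O(\delta).$$

Together with part (i), this proves Theorem 4.2(ii). ∎
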